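\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A $\log^2 n$ barrier for model-free inference on $R^2$ in auto-regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Guedj and Taupin \cite{DGT} proved that the empirical $R^2$ of an auto-regression of fixed order is asymptotically normal under an $\alpha$-mixing condition, with no model and no lower bound on the spectral density. We determine the accuracy that remains possible for an order $p\le n$, uniformly over the sequences for which a fourth-moment version of their mixing series is at most $Kp$, with $K$ a large constant. The minimax risk is $\cosh(\log n/(4p))^{-2p}$, up to a constant factor and a relative error in the exponent that is arbitrarily small for large $K$. The empirical $R^2$ attains this bound. In particular, on this class the rate $n^{-1/2}$ is possible if and only if $p$ is bounded, and uniform consistency is possible if and only if $p=o(\log^2 n)$. For $m$-dependent sequences with $m$ fixed and kurtosis at most a constant $\beta\ge4$, the minimax rate is $\min(p^{2m-1}n^{-1/2},n^{-1/(4m)})$. The same rates hold for the length of uniformly valid confidence intervals of level above $2/3$.
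\end{abstract}

\section{Introduction}
Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic sequence with $0<\Var(X_0)<\infty$, and let $V_p$ be the subspace of $\mathbb L^2$ spanned by ${\bf 1},X_{-1},\ldots,X_{-p}$. The linear predictability of the sequence from $p$ lags is measured by
$$
R_p^2=\frac{\Var(\mathrm{Proj}_{V_p}(X_0))}{\Var(X_0)}\,.
$$
We observe $X_{1-p},\ldots,X_n$, that is, the $n$ vectors $Z_i=(X_i,\ldots,X_{i-p})^t$. The usual estimator $\widehat R_p^2$ is the coefficient of determination of the least squares regression, with intercept, of the first coordinate on the others. We set it to $0$ if the observed responses are all equal.

For fixed $p$, Dedecker, Guedj and Taupin \cite[Section 5.3]{DGT} proved that $\sqrt n(\widehat R^2_p-R^2_p)$ is asymptotically normal under a condition involving only tails and mixing coefficients. As in White \cite{W}, no model is assumed. Since $R_p^2$ increases with $p$, one would like to use more lags as $n$ grows. We show that a guarantee depending only on tails and mixing then deteriorates very quickly, whatever the estimator. Under a uniform version of their condition (Assumption \ref{A} below, with $K$ large), the minimax risk is governed by the single quantity
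\begin{equation}\label{rate}
\cosh\left(\frac{\log n}{4p}\right)^{-2p},
\end{equation}
in the sense of Proposition \ref{main}. For $p=o(\log n)$ this is $(4+o(1))^pn^{-1/2}$, so that each lag costs a factor $4$. For $\log n\ll p\ll\log^2n$ it is $\exp(-(1+o(1))\log^2n/(16p))$. When $p/\log^2n\to\infty$, the sample cannot even separate $R_p^2\approx0$ from $R_p^2\approx1$.

Earlier work on growing orders is mostly model-based. Berk \cite{Berk} allows $p=o(n^{1/3})$ for linear processes whose spectral density is bounded away from zero, and Poskitt \cite{Pos} treats fractional and non-invertible linear processes. Estimation of the prediction error variance was studied by Hannan and Nicholls \cite{HN}. These are limit theorems for a given process. P\"otscher \cite{Pot} gave minimax lower bounds for discontinuous spectral functionals, such as the value of the spectral density at zero. Here the functional is continuous for each $p$, and the point is to find its modulus of continuity as $p$ grows. We are not aware of an earlier determination of this modulus or of the minimax risk.

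Several ingredients are borrowed. Hiding a perturbation in rare observations goes back to Bahadur and Savage \cite{BS}. Our upper bound uses Cybenko's estimate \cite{Cyb} for the inverse of a Toeplitz matrix. The exponential decay of the prediction error for a spectrum carried by an arc is due to Rosenblatt \cite{Ros}; see the survey \cite{BG}. The sensitivity of such predictors to noise is discussed by Dokuchaev \cite{Dok}, and the continuity of spectral factorization by Ephremidze, Shargorodsky and Spitkovsky \cite{ESS}. Our main step is a lower bound on the prediction error of an arc spectrum plus white noise, valid when the gap shrinks with $p$, which matches the bound obtained from Cybenko's estimate.

Our lower bounds concern uniform guarantees. The sequences that we construct depend on $n$ and $p$, and their spectral densities nearly vanish. They contradict neither the fixed-order theorem of \cite{DGT} nor the results of \cite{Berk}.

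Section \ref{S2} collects the classical facts that we use. Section \ref{S3} contains the main result and its proof. In Section \ref{S4} we construct sequences for which $\widehat R_p^2\to1$ while $R_p^2\to0$. Section \ref{S5} treats sequences with a fixed range of dependence.

\section{Previous known results}\label{S2}
In this section we fix the notation and recall three classical tools.

\subsection{Linear prediction}
Let $d\mu=d\lambda/(2\pi)$ on $[-\pi,\pi]$. Spectral densities are taken with respect to $\mu$. Polynomials are evaluated at $z=e^{i\lambda}$, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mu)$. For an even spectral density $f$ with $\int f\,d\mu>0$, let
$$
s_p(f)=\min\Big\{\int|P|^2f\,d\mu:\ P\in\mathbb R[z],\ \deg P\le p,\ P(0)=1\Big\}.
$$
This is the variance of the prediction error, so that $R_p^2=R^2_p(f):=1-s_p(f)/\int f\,d\mu$. The minimizers $\phi_q$ of order $q$ satisfy the Durbin--Levinson recursion \cite[Chapter 5]{BD}
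\begin{equation}\label{lev}
\phi_q(z)=\phi_{q-1}(z)-\kappa_qz^q\phi_{q-1}(1/z),\qquad s_q(f)=(1-\kappa_q^2)s_{q-1}(f),\qquad|\kappa_q|<1 .
\end{equation}
The effect of adding a white noise of variance $\varepsilon$ is
$$
d_p(f,\varepsilon)=s_p(f+\varepsilon)-s_p(f).
$$
The map $\varepsilon\mapsto s_p(f+\varepsilon)$ is a minimum of affine functions with slopes $\|P\|^2\ge1$. Hence $d_p(f,\cdot)$ is concave and increasing, and
\begin{equation}\label{conc}
d_p(f,\varepsilon)\ge\varepsilon,\qquad d_p(f,\varepsilon)\ge\min(1,\varepsilon/\varepsilon')\,d_p(f,\varepsilon')\quad\text{for all }\varepsilon,\varepsilon'>0 .
\end{equation}

\subsection{A covariance inequality}
Let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|$, and let $Q_U$ be the generalized inverse of $x\mapsto\PP(|U|>x)$. Rio \cite{Rio} proved that
\begin{equation}\label{rio}
|\mathrm{Cov}(U,V)|\le2\int_0^{2\alpha(\sigma(U),\sigma(V))}Q_U(u)Q_V(u)\,du .
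\end{equation}

\subsection{The Green function of a circular arc}\label{green}
For $\tau>0$, define $\theta_\tau\in(0,\pi)$ by $\cos(\theta_\tau/2)=1/\cosh\tau$, so that $d\theta_\tau/d\tau=2/\cosh\tau$. Let $A_\tau=\{\lambda:\theta_\tau\le|\lambda|\le\pi\}$, and let $\Omega_\tau$ be the Riemann sphere minus the arc $\{e^{i\lambda}:\lambda\in A_\tau\}$. The following formulas are classical (see \cite{Sim} for arcs, and \cite{Ran} for potential theory). The Green function of $\Omega_\tau$ with pole at infinity is
$$
G_\tau(z)=\log\cosh\tau+\log\left|\tfrac12\Big(1+z+\sqrt{(1+z)^2-4z/\cosh^2\tau}\Big)\right|,
$$
where the root equals $1$ at $z=0$. Thus $G_\tau(0)=\log\cosh\tau$. The function $g_\tau(\lambda)=G_\tau(e^{i\lambda})$ vanishes on $A_\tau$, and outside $A_\tau$
$$
g_\tau(\lambda)=\operatorname{arccosh}\big(\cosh\tau\cos(\lambda/2)\big)\le\tau .
$$
The harmonic measure of $\Omega_\tau$ at $0$ is the equilibrium measure $w\,d\mu$ of the arc, where
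$$
w(\lambda)=\frac{\cosh\tau\,|\sin(\lambda/2)|}{\sqrt{1-\cosh^2\tau\cos^2(\lambda/2)}},\qquad\lambda\in A_\tau .
$$
Under $w\,d\mu$, the variable $\cosh\tau\cos(\lambda/2)$ has the law of $\cos U$, with $U$ uniform on $[0,\pi/2]$. Since $\E\log\sin U=-\log2$,
\begin{equation}\label{ent}
\int_{A_\tau}w\log w\,d\mu\le\log(2\cosh\tau).
\end{equation}

\section{Minimax risk and confidence intervals for $R_p^2$}\label{S3}
In this section we state and prove the main result. The mixing coefficients used in \cite{DGT} for auto-regression are
$$
\alpha_p(k)=\alpha\big(\sigma(X_i,i\le0),\ \sigma(X_k,\ldots,X_{k-p})\big).
$$
Let $Q$ be the function $Q_U$ for $U=(X_0-\E X_0)/\sqrt{\Var(X_0)}$.

\begin{Assumption}\label{A}
$\displaystyle D_p:=\sum_{k\ge0}\int_0^{\alpha_p(k)}Q^4(u)\,du\le Kp$.
\end{Assumption}

Let $\mathcal C(p,K)$ be the class of stationary ergodic sequences satisfying Assumption \ref{A}. The finiteness of $D_p$ implies the mixing condition of \cite[Section 5.3]{DGT}, which bears on quadratic forms in $Z_0$. The factor $p$ is needed because the windows overlap: if $X_0$ has a continuous law, then $\alpha_p(k)=1/4$ for $k\le p$, and $D_p\ge(p+1)/4$ even for independent variables. On the other hand, an $m$-dependent sequence with kurtosis $\int_0^1Q^4\le\beta$ satisfies
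\begin{equation}\label{mdep}
D_p\le(m+p+1)\beta .
\end{equation}

Fix $\delta\in(0,1/3)$. For a class $\mathcal C$, let
$$
\mathcal R_{n,p}(\mathcal C)=\inf_{\widetilde R}\sup_{\mathcal C}\E|\widetilde R-R_p^2|,\qquad
\mathcal L_{n,p}(\mathcal C)=\inf_I\sup_{\mathcal C}\E\,\mathrm{length}(I).
$$
The first infimum is over all estimators. The second is over all intervals that cover $R^2_p$ with probability at least $1-\delta$ for every sequence in $\mathcal C$. By Markov's inequality, $\mathcal L_{n,p}\le2\mathcal R_{n,p}/\delta$. Finally, for $u\ge0$ let
$$
\Lambda_p(u)=2p\log\cosh\Big(\frac u{2p}\Big),\qquad\Lambda_p^*(u)=\min(p,\Lambda_p(u)),
$$
and put $L=\Lambda_p(\frac12\log n)$. The quantity \eqref{rate} is $e^{-L}$.

\begin{Proposition}\label{main}
For each $\eta>0$ there is $K_0(\eta)$ with the following property. For $K\ge K_0(\eta)$ there are $c,C>0$, depending only on $\eta$ and $K$, such that for all $1\le p\le n$,
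$$
c\,e^{-L-\eta\min(p,L)}\le\mathcal R_{n,p}(\mathcal C(p,K))\le\sup_{\mathcal C(p,K)}\E|\widehat R_p^2-R_p^2|\le C\,e^{-L+\eta\min(p,L)} .
$$
The same lower and upper bounds hold for $\mathcal L_{n,p}(\mathcal C(p,K))$, with constants that also depend on $\delta$.
\end{Proposition}

\begin{corollary}\label{cor}
Let $K\ge\max(12,K_0(1/2))$ and $p=p_n\le n$. On $\mathcal C(p,K)$, the quantities $\mathcal R_{n,p}$ and $\mathcal L_{n,p}$ tend to $0$ if and only if $p_n=o(\log^2n)$. They are $O(n^{-1/2})$ if and only if $p_n$ is bounded.
\end{corollary}

We shall use the following properties of $\Lambda_p$.

\begin{Lemma}\label{Lam}
Let $u,u'\ge0$, $\eta\in(0,1]$ and $y=\min(1,u/(2p))$. Then $0\le\Lambda_p'(u)\le y$,
$$
u-p\log4\le\Lambda_p(u)\le\min\Big(u,\frac{u^2}{4p}\Big),\qquad\Lambda_p^*(u)\ge\frac{py^2}2,
$$
and
\begin{equation}\label{shift}
|\Lambda_p(u')-\Lambda_p(u)|\le\eta\Lambda_p^*(u)+\frac{(u'-u)^2}{\eta p}.
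\end{equation}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{Lam}.} The first assertions follow from $\Lambda_p'(u)=\tanh(u/(2p))$, from $\cosh x\ge e^x/2$, and from $\log\cosh y\ge y^2/4$ on $[0,1]$. With $b=|u'-u|$, the left side of \eqref{shift} is at most $by+b^2/(2p)$, and $by\le\eta py^2/2+b^2/(2\eta p)$. \qed

\subsection{Upper bound for the empirical estimator}

\begin{Proposition}\label{up}
Let $K\ge1$ and $b=\log\big(2(p+1)^2\sqrt{8Kp}\big)$. Under Assumption \ref{A},
$$
\E|\widehat R^2_p-R_p^2|\le3\exp\Big(-\Lambda_p\big((\tfrac12\log n-b)_+\big)\Big).
$$
\end{Proposition}

\noindent{\bf Proof of Proposition \ref{up}.} We may assume that $\E X_0=0$ and $\Var(X_0)=1$. We may also assume that $\ell:=\frac12\log n-b\ge0$, since otherwise the bound is trivial. Let $\Gamma$ and $\widehat\Gamma$ be the covariance matrix and the empirical covariance matrix of the $Z_i$'s, indexed by $0,\ldots,p$. Let $\Delta$ be the operator norm of $\widehat\Gamma-\Gamma$.

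We first bound $\Delta$. We have $Q_{X_iX_j}(2u)\le Q^2(u)$. Also, $Q^2$ is non-increasing with integral $1$, so its mean on $[0,a]$ is at least $1$, and Jensen's inequality gives $\int_0^aQ^2\le\int_0^aQ^4$. By \eqref{rio}, the lag-$k$ covariances of each of the sequences $(X_{i-j})_i$ and $(X_{i-j}X_{i-j'})_i$, for $0\le j,j'\le p$, are therefore at most $4\int_0^{\alpha_p(k)}Q^4$ in absolute value. In particular $(X_i)$ has a spectral density $f$, and the empirical means of these sequences have variance at most $8Kp/n\le1$. Using the Frobenius norm,
\begin{equation}\label{Delta}
\E\Delta\le(p+1)\Big(\sqrt{8Kp/n}+8Kp/n\Big)\le\frac{e^{-\ell}}{p+1}.
\end{equation}

Next, write $|\kappa_j|=\tanh\tau_j$ in \eqref{lev}, and let $u=2(\tau_1+\cdots+\tau_p)$. By convexity of $\log\cosh$,
$$
s:=s_p(f)=\prod_{j\le p}\cosh^{-2}\tau_j\le e^{-\Lambda_p(u)}.
$$
By \eqref{lev}, $\|\phi_q\|\le\prod_{j\le q}(1+|\kappa_j|)$. Orthogonalizing $X_{-p},\ldots,X_0$ successively, we get, as in \cite{Cyb},
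$$
\frac1{\lambda_{\min}(\Gamma)}\le\operatorname{tr}\Gamma^{-1}=\sum_{q=0}^p\frac{\|\phi_q\|^2}{s_q(f)}\le(p+1)\prod_{j\le p}\frac{1+|\kappa_j|}{1-|\kappa_j|}=(p+1)e^u .
$$
Now $s=\min_{a_0=1}a^t\Gamma a$. Put $\widehat s=\min_{a_0=1}a^t\widehat\Gamma a$. Since $|a^t(\widehat\Gamma-\Gamma)a|\le(p+1)e^u\Delta\,a^t\Gamma a$ for all $a$, we have $|\widehat s-s|\le s(p+1)e^u\Delta$. Taking for $a$ the coefficients of $\phi_p$ shows that $\E\widehat s\le s$, so that also $\E|\widehat s-s|\le2s$. Hence
$$
\E|\widehat s-s|\le e^{-\Lambda_p(u)}\min(2,e^{u-\ell})\le2e^{-\Lambda_p(\ell)} .
$$
The last inequality holds for $u\ge\ell$ because $\Lambda_p$ increases, and for $u\le\ell$ because $u-\Lambda_p(u)$ increases.

Finally $\widehat s=(1-\widehat R_p^2)\widehat\Gamma_{00}$, so $|1-\widehat R_p^2-\widehat s|\le\Delta$. We conclude by \eqref{Delta}, since $e^{-\ell}\le e^{-\Lambda_p(\ell)}$. \qed

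\subsection{Reduction to a prediction problem}
A white noise of variance of order $n^{-1/2}$ can have a bounded fourth moment and yet be absent from the sample. This gives the following reduction.

\begin{Lemma}\label{two}
Let $f\ge0$ be an even trigonometric polynomial of degree at most $m$, with $v=\int f\,d\mu\in(0,1]$. Let $\mathcal C$ contain all stationary $m$-dependent sequences with kurtosis at most $3+1/(4v^2)$. Then, for $p\le n$,
$$
\min\big(\mathcal R_{n,p}(\mathcal C),\mathcal L_{n,p}(\mathcal C)\big)\ge\frac{1-3\delta}4\,R_p^2(f)\;d_p\Big(f,\frac1{4\sqrt n}\Big).
$$
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{two}.} Let $(U_i)$ be a centered Gaussian sequence with spectral density $f$. Independently, let the $\zeta_i$ be i.i.d., equal to each of $\pm n^{1/4}$ with probability $1/(8n)$, and to $0$ otherwise. Then $\varepsilon:=\E\zeta_0^2=1/(4\sqrt n)$ and $\E\zeta_0^4=1/4$. Both $(U_i)$ and $(U_i+\zeta_i)$ belong to $\mathcal C$. Their coefficients are $r_0=R_p^2(f)$ and $r_1=R_p^2(f+\varepsilon)$. With $d=d_p(f,\varepsilon)\ge\varepsilon$,
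$$
r_0-r_1=\frac{dv-\varepsilon s_p(f)}{v(v+\varepsilon)}\ge\frac{d\,r_0}{v+\varepsilon}\ge\frac45\,d\,r_0 .
$$
At most $2n$ values are observed, so all the corresponding $\zeta_i$ vanish with probability at least $1/2$. The laws of the two samples thus satisfy $\PP_1\ge\frac12\PP_0$. For any estimator, it follows that
$$
\E_0|\widetilde R-r_0|+2\,\E_1|\widetilde R-r_1|\ge r_0-r_1 ,
$$
so that $\mathcal R_{n,p}\ge(r_0-r_1)/3$. An interval of level $1-\delta$ contains both $r_0$ and $r_1$ with $\PP_0$-probability at least $1-3\delta$, so that $\mathcal L_{n,p}\ge(1-3\delta)(r_0-r_1)$. \qed

\subsection{White noise added to a spectrum with a gap}
We now look for polynomials $f$ of degree $O(p)$ for which $d_p(f,\varepsilon)$ is as large as possible. The first lemma quantifies what is lost when the gap of an arc is filled with noise.

\begin{Lemma}\label{arc}
Let $\tau,\varepsilon>0$ and $u=\log((p+1)/\varepsilon)$. Then
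$$
s_p({\bf 1}_{A_\tau}+\varepsilon)\ge\frac{\cosh(\tau)^{-2p}}{4\cosh\tau}\exp\left(\int(2pg_\tau-u)_+\,d\mu\right).
$$
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{arc}.} Let $S$ be the left side, and let $P$ attain it. Let $H$ solve the Dirichlet problem in $\Omega_\tau$ with boundary values $\log(|P|^2+S)$. Then $H\ge\log S$.

The function $\log|P|^2-2pG_\tau-H$ is subharmonic in $\Omega_\tau\setminus\{\infty\}$, bounded above, and non-positive on the arc. It is therefore non-positive everywhere. On the unit circle we also have $|P|^2\le(p+1)\|P\|^2\le Se^u$. Combining the two bounds, on the circle,
$$
\log|P|^2\le H+\min(2pg_\tau,u)=H+2pg_\tau-(2pg_\tau-u)_+ .
$$
We integrate with respect to $\mu$. The left side has integral at least $\log|P(0)|^2=0$. The functions $H$ and $G_\tau$ are harmonic in the unit disc and continuous on its closure. Hence
$$
0\le H(0)+2p\log\cosh\tau-\int(2pg_\tau-u)_+\,d\mu .
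$$
Finally, by Jensen's inequality for the probability $w\,d\mu$ and by \eqref{ent},
$$
H(0)=\int_{A_\tau}\log(|P|^2+S)\,w\,d\mu\le\log\int_{A_\tau}(|P|^2+S)\,d\mu+\int_{A_\tau}w\log w\,d\mu\le\log(4S\cosh\tau).\qquad\qed
$$

The second lemma replaces the indicator of the arc by the spectral density of a finitely dependent sequence.

\begin{Lemma}\label{poly}
Let $0<\tau'<\tau\le t$ and $p\tau\ge1$. There is an even trigonometric polynomial $f$, of degree at most $36\cosh(t)\,p\tau/(\tau-\tau')$, such that
$$
0\le f\le1,\qquad f\ge1-e^{-2p\tau}\ge\tfrac12\ \text{ on }A_\tau,\qquad s_p(f)\le4\cosh(\tau')^{-2p}.
$$
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{poly}.} Let $a=(\theta_\tau-\theta_{\tau'})/2\ge(\tau-\tau')/\cosh t$. Put $N=\lceil e\pi/a\rceil\le12/a$ and $k=\lceil p\tau\rceil+1\le3p\tau$. Consider the Jackson kernel
$$
J(\lambda)=\left(\frac{\sin(N\lambda/2)}{N\sin(\lambda/2)}\right)^{2k},\qquad W=J\Big/\int J\,d\mu ,
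$$
whose degree is at most $kN$. The function $J$ is the squared modulus of a polynomial with at most $kN$ coefficients summing to $1$, so $\int J\,d\mu\ge1/(kN)$. Since $J(\lambda)\le(\pi/(N|\lambda|))^{2k}$,
$$
\int_{|\lambda|>a}W\,d\mu\le\frac k{2k-1}\Big(\frac\pi{Na}\Big)^{2k-1}\le e^{1-2k}\le e^{-2p\tau}.
$$
Let $f$ be the convolution on the circle of $W$ with the indicator of $\{|\lambda|\ge\theta_{\tau'}+a\}$. Then $0\le f\le1$, $f\ge1-e^{-2p\tau}$ on $A_\tau$, and $f\le e^{-2p\tau}$ outside $A_{\tau'}$.

Let $T_p$ be the Chebyshev polynomial, and define $P$ by
$$
P(e^{i\lambda})=2\cosh(\tau')^{-p}e^{ip\lambda/2}\,T_p\big(\cosh\tau'\cos(\lambda/2)\big).
$$
We have $e^{ip\lambda/2}\cos(\lambda/2)^{p-2j}=z^j((1+z)/2)^{p-2j}$, and $T_p$ has leading coefficient $2^{p-1}$. So $P$ is a real polynomial of degree $p$ with $P(0)=1$. Moreover $|P|\le2\cosh(\tau')^{-p}e^{pg_{\tau'}}$ on the circle. As $g_{\tau'}$ vanishes on $A_{\tau'}$ and is at most $\tau$ elsewhere, $|P|^2f\le4\cosh(\tau')^{-2p}$ on the whole circle. \qed

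\begin{Lemma}\label{gap}
Let $t\ge1$ and $\xi\in(0,1/2]$. There are $B,M\ge1$ such that, whenever $B/\sqrt p\le\tau\le t$, some even trigonometric polynomial $f$ satisfies
\begin{equation}\label{adm}
\deg f\le Mp,\qquad0\le f\le1,\qquad\int f\,d\mu\ge\frac1M,\qquad R_p^2(f)\ge\frac12,
\end{equation}
and
$$
d_p(f,\varepsilon_\tau)\ge\cosh(\tau)^{-2p},\qquad\text{where }\ \varepsilon_\tau=(p+1)e^{-2p(1-\xi)\tau}.
$$
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{gap}.} Let $\tau_1=(1-\xi/2)\tau$. Then $\cosh\tau-\cosh\tau_1\ge(\tau^2-\tau_1^2)/2\ge\xi\tau^2/4$. Since $\cos(\lambda/2)\ge1-\lambda^2/8$, we have $g_\tau(\lambda)\ge\tau_1$ for $|\lambda|\le\tau\sqrt{2\xi/\cosh t}$. Consequently
$$
\int\big(2pg_\tau-2p(1-\xi)\tau\big)_+\,d\mu\ge\gamma p\tau^2,\qquad\gamma:=\frac\xi\pi\sqrt{\frac{2\xi}{\cosh t}}\in(0,1).
$$
Let $f$ be given by Lemma \ref{poly} with $\tau'=(1-\gamma/4)\tau$, and put $\rho=e^{\gamma p\tau^2/2}$. Since $f+\varepsilon_\tau\ge\frac12({\bf 1}_{A_\tau}+\varepsilon_\tau)$, Lemma \ref{arc} gives
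$$
s_p(f+\varepsilon_\tau)\ge\frac{\rho^2}{8\cosh t}\cosh(\tau)^{-2p}.
$$
On the other hand $\log\cosh\tau-\log\cosh\tau'\le\tau(\tau-\tau')=\gamma\tau^2/4$, so that
$$
s_p(f)\le4\rho\cosh(\tau)^{-2p}.
$$
For $B$ large we have $\rho\ge e^{\gamma B^2/2}\ge40\cosh t$, and the bound on $d_p(f,\varepsilon_\tau)$ follows.

The degree of $f$ is at most $144\cosh(t)\,p/\gamma$, and $\int f\,d\mu\ge\mu(A_t)/2$. Finally $\tau'\ge\tau/2$, so $s_p(f)\le4\cosh(\tau/2)^{-2p}\le4e^{-c_tB^2}$ for some $c_t>0$. For $B$ large this is at most $\mu(A_t)/4$, and then $R_p^2(f)\ge1/2$. \qed

\begin{Proposition}\label{mod}
For each $\eta>0$ there are $M,p_0,c>0$ with the following property. For $p\ge p_0$ and $\varepsilon\in(0,1]$, some even trigonometric polynomial $f$ satisfies \eqref{adm} and
$$
d_p(f,\varepsilon)\ge c\exp\big(-\Lambda_p(u)-\eta\Lambda_p^*(u)\big),\qquad u=\log\frac{p+1}\varepsilon .
$$
\end{Proposition}

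\noindent{\bf Proof of Proposition \ref{mod}.} Choose $t\ge4$ with $4e^{-2t}\le\eta$, and then $\xi\in(0,1/2]$ with $4\xi t\le\eta$. Take $B,M$ from Lemma \ref{gap}, and let $p_0=B^2$ and $x=u/(2p)$. We apply Lemma \ref{gap} with $\tau$ the point of $[B/\sqrt p,t]$ closest to $x/(1-\xi)$, and write $d=d_p(f,\varepsilon)$.
\begin{itemize}
\item If $x/(1-\xi)<B/\sqrt p$, then $\varepsilon\ge\varepsilon_\tau$. Hence $d\ge\cosh(B/\sqrt p)^{-2p}\ge e^{-B^2}$.
\item If $\tau=x/(1-\xi)$, then $\varepsilon=\varepsilon_\tau$ and $\tau-x=\xi\tau$. As $\tau\le\min(t,2x)$ and $t\ge4$, we have $\tau\min(1,\tau)\le t\min(1,x)^2$. By Lemma \ref{Lam},
$$
-\log d\le2p\log\cosh\tau\le\Lambda_p(u)+2p\xi\tau\min(1,\tau)\le\Lambda_p(u)+4\xi t\,\Lambda_p^*(u).
$$
\item If $x/(1-\xi)>t$, then $x\ge2$, so that $\Lambda_p^*(u)=p$. Moreover $\varepsilon/\varepsilon_t=e^{-u+2p(1-\xi)t}<1$, and $\log\cosh t\le t-\log2+e^{-2t}$. By \eqref{conc} and Lemma \ref{Lam},
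$$
-\log d\le u-2p(1-\xi)t+2p\log\cosh t\le u-p\log4+2p(\xi t+e^{-2t})\le\Lambda_p(u)+\eta p .
$$
\end{itemize}
In all cases the result holds with $c=e^{-B^2}$. \qed

\subsection{End of the proofs}

\noindent{\bf Proof of Proposition \ref{main}.} We may assume that $\eta\le1$. The upper bounds follow from Proposition \ref{up} and \eqref{shift}, since $b^2/p$ is bounded by a constant depending only on $K$.

For the lower bounds, let $\varepsilon=1/(4\sqrt n)$, and suppose first that $p\ge p_0$. Take $f$ from Proposition \ref{mod}. By \eqref{mdep} and \eqref{adm}, Lemma \ref{two} applies to $\mathcal C(p,K)$ as soon as $K\ge(M+2)(3+M^2/4)$. Here $u=\frac12\log n+\log(4p+4)$, so \eqref{shift} gives
$$
\Lambda_p(u)\le L+\eta\min(p,L)+C,\qquad\Lambda_p^*(u)\le2\min(p,L)+C,
$$
with $C$ depending only on $\eta$. We obtain the lower bounds with $3\eta$ in place of $\eta$, which is enough.

If $p<p_0$, we apply Lemma \ref{two} to $f=1+\cos\lambda$, for which $R_p^2(f)\ge1/4$. This is allowed for $K\ge12$. By \eqref{conc} we get a lower bound $c\,n^{-1/2}$, and $n^{-1/2}\ge4^{-p_0}e^{-L}$ by Lemma \ref{Lam}. \qed

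\medskip

\noindent{\bf Proof of Corollary \ref{cor}.} By Lemma \ref{Lam}, $L\to\infty$ if and only if $p_n=o(\log^2n)$. This proves the first assertion. If $p_n$ is bounded, then $e^{-L}\le4^{p_n}n^{-1/2}$ gives the rate $n^{-1/2}$. Conversely, by \eqref{mdep}, $\mathcal C(p,K)$ contains all $1$-dependent sequences with kurtosis at most $4$. Proposition \ref{mprop} below, whose proof does not use this corollary, then shows that $\sqrt n\min(\mathcal R_{n,p},\mathcal L_{n,p})\ge c\min(p_n,n^{1/4})$. \qed

\begin{Remark}
The barrier $\log^2n$ is not caused by heavy tails. In the proof of Lemma \ref{two}, replace the values $\pm n^{1/4}$ by $\pm1$, so that $\varepsilon=1/(4n)$. Proposition \ref{mod} and the bound $\Lambda_p(u)\le u^2/(4p)$ show that, for $K$ large and any $a>0$, the minimax risk stays bounded away from $0$ when $a\log^2n\le p\le n$. The sequences involved are Gaussian up to a perturbation bounded by $1$.
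\end{Remark}

\begin{Remark}
When $p\sim a\log^2n$, Proposition \ref{main} only shows that the minimax risk is bounded away from zero. We do not identify its limit in this window. The next section identifies it beyond the window.
\end{Remark}

\section{An example of spurious perfect fit}\label{S4}
In this section we show that, just above the barrier, no estimator does better in the worst case than the constant $1/2$.

\begin{Proposition}\label{ex}
Let $p=p_n\le n$ with $p_n/\log^2n\to\infty$. For $n$ large, there are two sequences in $\mathcal C(p,400)$, depending on $n$, such that:
\begin{enumerate}
\item the laws of the two samples are at total variation distance at most $2/n$;
\item $R_p^2\to1$ for the first sequence, and $\sup_qR_q^2\to0$ for the second;
\item $\widehat R_p^2\to1$ in probability for both.
\end{enumerate}
Consequently $\mathcal R_{n,p}(\mathcal C(p,K))\to1/2$ for every $K\ge400$.
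\end{Proposition}

\noindent{\bf Proof of Proposition \ref{ex}.} Let $\tau=(p\log^2n)^{-1/4}$, so that $p\tau^2\to\infty$ and $\tau\log n\to0$. Take $f$ from Lemma \ref{poly} with $t=1$ and $\tau'=\tau/2$. Its degree is at most $112p$, and $s_p(f)\to0$. Since $1-\mu(A_\tau)=\theta_\tau/\pi\le\tau$, we also have $\int f\,d\mu\to1$.

The first sequence $(U_i)$ is centered Gaussian with spectral density $f$. The second is $(U_i+\zeta_i)$, where the $\zeta_i$ are i.i.d., independent of $(U_i)$, equal to each of $\pm1$ with probability $1/(2n^2)$, and to $0$ otherwise. Both kurtoses tend to $3$, so by \eqref{mdep} both sequences belong to $\mathcal C(p,400)$ for $n$ large. The laws of the samples satisfy $\PP_1\ge(1-2/n)\PP_0$, which gives Item 1.

Clearly $R_p^2(f)\to1$. For any polynomial with $P(0)=1$ we have $\int\log|P|^2d\mu\ge0$. By Jensen's inequality, for every $q$,
$$
\log s_q(f+n^{-2})\ge\int\log(f+n^{-2})\,d\mu\ge\log(1-e^{-2p\tau})-2\tau\log n\longrightarrow0 .
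$$
This proves Item 2.

For the first sequence, with the notation of the proof of Proposition \ref{up}, $\E\widehat s\le s_p(f)\to0$. As $f\le1$, the empirical means of $U_i$ and $U_i^2$ have variance at most $2/n$, so $\widehat\Gamma_{00}\to1$ in probability. Hence $\widehat R_p^2\to1$ in probability, and Item 1 transfers this to the second sequence.

Finally, by Items 1 and 2, the two risks of any estimator add up to at least $1-o(1)$. The constant estimator $1/2$ has risk at most $1/2$. \qed

\section{Sequences with a fixed range of dependence}\label{S5}
The sequences used for large $p$ in Sections \ref{S3} and \ref{S4} have a range of dependence of order $p$, like the vectors $Z_i$ themselves. In this section we show that the rate $n^{-1/2}$ is also lost when the range is fixed, although the loss is then polynomial in $p$. Let $\mathcal D(m,\beta)$ be the class of stationary $m$-dependent sequences with kurtosis at most $\beta$.

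\begin{Proposition}\label{mprop}
Let $m\ge1$ and $\beta\ge4$. For $1\le p\le n$, both $\mathcal R_{n,p}(\mathcal D(m,\beta))$ and $\mathcal L_{n,p}(\mathcal D(m,\beta))$ lie between two positive multiples of
$$
\min\left(\frac{p^{2m-1}}{\sqrt n},\ n^{-1/(4m)}\right).
$$
The constants depend only on $m,\beta,\delta$.
\end{Proposition}

Let $\mathcal F_m$ be the compact convex set of even trigonometric polynomials $f\ge0$ of degree at most $m$ with $\int f\,d\mu=1$. Let $\omega(\varepsilon)=\min(p^{2m-1}\varepsilon,\varepsilon^{1/(2m)})$.

\begin{Lemma}\label{mlem}
There are $c,C>0$, depending only on $m$, such that for $p\ge1$ and $\varepsilon\in(0,1]$:
\begin{enumerate}
\item $d_p(f,\varepsilon)\le C\omega(\varepsilon)$ for every $f\in\mathcal F_m$;
\item $d_p(f_m,\varepsilon)\ge c\,\omega(\varepsilon)$ for $f_m=\binom{2m}m^{-1}|1-z|^{2m}$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{mlem}.} By the Fej\'er--Riesz theorem, $f=a|h|^2$, where $h=\prod_{j=1}^m(1-w_jz)$ has real coefficients, $|w_j|\le1$ and $0<a\le1$. If $P(0)=1$, then
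$$
\int|P|^2f\,d\mu=a\big(1+\|Ph-1\|^2\big).
$$
Let $u_q=\|\phi_qh-1\|^2$. We claim that
\begin{equation}\label{uq}
u_q\le m4^m/q\qquad(q\ge1).
\end{equation}
Indeed, let $N=\lfloor q/m\rfloor+1$ and
$$
F=\prod_{j=1}^m\Big(1-\frac1N\sum_{k=1}^N(w_jz)^k\Big).
$$
The $j$th factor is divisible by $1-w_jz$, so $F/h$ is a real polynomial of degree at most $m(N-1)\le q$, equal to $1$ at $0$. Each factor is bounded by $2$ on the circle and is within $N^{-1/2}$ of $1$ in $\mathbb L^2(\mu)$. Thus $\|F-1\|\le2^mN^{-1/2}$, which proves \eqref{uq}.

The Taylor coefficients of $1/h$ are bounded in modulus by those of $(1-z)^{-m}$, namely $b_k=\binom{k+m-1}{m-1}$. This sequence is non-decreasing and of order $(k+1)^{m-1}$. Write $\phi_q=(1+(\phi_qh-1))/h$. By the Cauchy--Schwarz inequality, the $k$th coefficient of $\phi_q$ is at most $b_k(1+\sqrt{ku_q})$ in modulus. Hence $\|\phi_q\|^2\le Cq^{2m-1}$ by \eqref{uq}. For $1\le q\le p$, using $\phi_q$ as a competitor gives
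$$
d_p(f,\varepsilon)\le a(u_q-u_p)+C\varepsilon q^{2m-1}.
$$
Item 1 follows by taking $q=\min(p,\lceil\varepsilon^{-1/(2m)}\rceil)$.

For Item 2 we have $h=(1-z)^m$. Let $P$ attain $s_p(f_m+\varepsilon)$, and let $u=\|Ph-1\|^2\ge u_p>0$. The same expansion shows that the $k$th coefficient of $P$ is at least $b_k(1-\sqrt{ku})$. This is at least $b_k/2$ for $0\le k\le1/(4u)$, so $\|P\|^2\ge cu^{1-2m}$. Therefore
$$
d_p(f_m,\varepsilon)\ge a(u-u_p)+c\,\varepsilon u^{1-2m}.
$$
If $u\le2m4^m/p$, the second term is at least $c'\varepsilon p^{2m-1}$. Otherwise $u-u_p\ge u/2$ by \eqref{uq}, and the right side is at least $c'(u+\varepsilon u^{1-2m})\ge c'\varepsilon^{1/(2m)}$. \qed

\medskip

\noindent{\bf Proof of Proposition \ref{mprop}.} We have $R_p^2(f_m)\ge R_1^2(f_m)=m^2/(m+1)^2\ge1/4$. The lower bounds thus follow from Lemma \ref{two} and Item 2 of Lemma \ref{mlem}.

For the upper bounds we may assume that $n>m$ and $\Var(X_0)=1$, so that the spectral density $f$ belongs to $\mathcal F_m$. Let $\gamma_j$ be the autocovariances, and let $\widehat\gamma_j$ be the usual sample autocovariances of $X_1,\ldots,X_n$. By $m$-dependence and the kurtosis bound, $\E|\widehat\gamma_j-\gamma_j|\le Cn^{-1/2}$ for $j\le m$. The sample autocorrelations $\widehat r_j=\widehat\gamma_j/\widehat\gamma_0$, with $0/0=0$, lie in $[-1,1]$. Hence $|\widehat r_j-\gamma_j|\le|\widehat\gamma_j-\gamma_j|+|\widehat\gamma_0-1|$.

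Let $\widehat f$ be the projection in $\mathbb L^2(\mu)$ of $1+2\sum_{j=1}^m\widehat r_j\cos(j\lambda)$ onto $\mathcal F_m$. Then $E:=\sup|\widehat f-f|$ has expectation at most $Cn^{-1/2}$. We estimate $R_p^2$ by $R_p^2(\widehat f)$. Since $\widehat f\le f+E$ and $f\le\widehat f+E$, Item 1 of Lemma \ref{mlem} gives
$$
|R_p^2(\widehat f)-R_p^2(f)|\le C\omega(E).
$$
This bound also holds when $E>1$, because the left side is at most $1$. As $\omega$ is concave, Jensen's inequality bounds the risk by a multiple of $\omega(n^{-1/2})$. The bound on $\mathcal L_{n,p}$ follows from Markov's inequality. \qed

\begin{thebibliography}{99}
\bibitem{BG} N. M. Babayan and M. S. Ginovyan (2022). Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603.
\bibitem{BS} R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} 27, 1115--1122.
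\bibitem{Berk} K. N. Berk (1974). Consistent autoregressive spectral estimates. {\it Ann. Statist.} 2, 489--502.
\bibitem{BD} P. J. Brockwell and R. A. Davis (1991). {\it Time Series: Theory and Methods}, 2nd ed. Springer.
\bibitem{Cyb} G. Cybenko (1980). The numerical stability of the Levinson--Durbin algorithm for Toeplitz systems of equations. {\it SIAM J. Sci. Statist. Comput.} 1, 303--319.
\bibitem{DGT} J. Dedecker, O. Guedj and M. L. Taupin (2024). Asymptotic confidence interval for $R^2$ in multiple linear regression. arXiv:2401.12598.
\bibitem{Dok} N. Dokuchaev (2011). On predictors for band-limited and high-frequency time series. arXiv:1112.0100.
\bibitem{ESS} L. Ephremidze, E. Shargorodsky and I. Spitkovsky (2016). Quantitative results on continuity of the spectral factorization mapping in the scalar case. arXiv:1603.01101.
\bibitem{HN} E. J. Hannan and D. F. Nicholls (1977). The estimation of the prediction error variance. {\it J. Amer. Statist. Assoc.} 72, 834--840.
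\bibitem{Pos} D. S. Poskitt (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. {\it Ann. Inst. Statist. Math.} 59, 697--725.
\bibitem{Pot} B. M. P\"otscher (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. {\it Econometrica} 70, 1035--1065.
\bibitem{Ran} T. Ransford (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{Rio} E. Rio (1993). Covariance inequalities for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.
\bibitem{Ros} M. Rosenblatt (1957). Some purely deterministic processes. {\it J. Math. Mech.} 6, 801--810.
\bibitem{Sim} B. Simon (2005). {\it Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2. American Mathematical Society.
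\bibitem{W} H. White (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. {\it Econometrica} 48, 817--838.
\end{thebibliography}

\end{document}
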